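# Focused Planning with Gaussian Process Rewards: Competing with Every Strategy That Solves the Relevant States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner that pays for every local model it examines must decide where to look. We study this decision in finite Markov decision processes with $n$ state-action pairs, horizon $H$, and arbitrary known transitions. The rewards have an arbitrary Gaussian prior with variances at most one, and are revealed by tests with Gaussian noise of fixed positive variance. We judge a testing strategy by its *relevant regret*, which charges its final policy for errors at the states that near-optimal policies reach. We give a polynomial-time planner that competes with every adaptive strategy. If some strategy has expected relevant regret $\ell$ after $T$ tests, ours has expected regret $O(H^2\log(n/\varepsilon))\,\ell+\varepsilon$ after $\mathrm{poly}(H,\log(n/\varepsilon))$ parallel rounds of $O(T)$ tests. We also prove that the benchmark cannot be replaced by ordinary regret, even for $H=2$ and independent rewards, unless NP has randomized quasi-polynomial algorithms.

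## 1 Introduction

In many robotic domains, examining a single action is expensive. To learn the expected cost of a push, a planner may have to simulate it many times and check each outcome for collisions. It can afford this for only a small fraction of the state-action pairs, so its success depends on which pairs it chooses.

Wang, Jegelka, Kaelbling and Lozano-Pérez [1] proposed BOIDP for such problems. It selects states by real-time dynamic programming (RTDP) [2] and selects actions by batch Bayesian optimization (BO). Their experiments show large savings. Their theorem bounds the error by a maximum information gain, assuming that every intermediate $Q$-function is a sample from a Gaussian process (GP). It does not say whether the planner focuses *well*, that is, whether another strategy could have found an equally good policy with far fewer tests.

We answer this question for finite problems with known transitions and a Gaussian prior on the rewards. The transitions may be multi-modal or otherwise arbitrary. The optimal $Q$-function is then generally non-Gaussian, and the set of relevant states is itself unknown. The best testing strategy solves a planning problem over posteriors, and it may spend tests on poor actions because they are correlated with good ones.

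Our benchmark is a quantitative form of the goal of RTDP: the final policy should be good wherever a near-optimal policy can lead. We call the corresponding loss the relevant regret, and we prove two results.

1. A polynomial-time planner competes with every adaptive strategy under this benchmark, for every prior mean and every covariance with bounded diagonal (Theorem 1). At a fixed positive noise level, it loses only factors polynomial in $H$ and $\log(n/\varepsilon)$, in both regret and number of tests, plus an additive $\varepsilon$. Its number of rounds does not depend on the budget.
2. Under a standard complexity assumption, no polynomial-time planner has such a guarantee against strategies judged by ordinary regret (Theorem 2). This holds at $H=2$, the first horizon at which the two benchmarks differ.

Thus a planner can resolve all the nearly best routes with nearly minimal effort, but it cannot in general find which of those routes are cheapest to resolve.

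## 2 Related Work

**Learning.** Lindner et al. [3] use a model close to ours. They place a GP on the reward and choose queries that distinguish plausibly optimal policies, without a guarantee relative to the best strategy. Instance-dependent bounds for policy identification [4, 5] concern algorithms that must be correct for every reward function in a class. Our competitor is tailored to the prior and is judged only on average.

**Planning.** Our benchmark builds on the relevant states of Barto, Bradtke and Singh [2]. For deterministic search, Dechter and Pearl [6] compared the effort of A* with that of other admissible algorithms. Hay et al. [7] formulate the selection of computations as a Bayesian decision problem. Our theorems concern the approximability of such a problem.

**Bayesian optimization.** The usual analyses of sequential BO [8, 9] and batch BO [10, 11] bound regret through the maximum information gain. They do not compare with the best strategy for the given prior. Golovin and Krause [12] pointed out the lack of approximation guarantees for BO. Such guarantees exist for independent arms [13], and through lookahead whose cost grows exponentially with its depth [14]. Treating each policy as one BO action would not give our bounds, since the logarithm of the number of policies can be of order $n$.

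We use several known ideas: reward shaping [15], power regularizers on occupancy measures [16], pessimistic policy selection [17], and the greedy analysis of Bayesian A-optimal design [18]. Perturbing a Gaussian field by an independent copy is a standard way to study its near-maximizers [19]. Our main technical step, Claim 1.3, shows that a successful adaptive strategy yields a useful non-adaptive batch in a multi-step problem.

## 3 Problem formulation

The states form finite layers $S_1,\dots,S_H$, and the initial state has a known distribution $\nu$ on $S_1$. Each state has a finite nonempty set of actions. We write $i=(s,a)$ for a state-action pair and $n$ for the number of pairs. The transition probabilities $P(s'\mid i)$ to the next layer are known. They may sum to less than one, which models termination and discounting, and they vanish in the last layer.

Policies are Markov and may be randomized. The *occupancy* $d\in[0,1]^n$ of a policy lists the probability with which it uses each pair. The occupancies form a polytope $\mathcal D$. For a reward vector $R\in\mathbb R^n$, let
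$$V^*(R)=\max_{d\in\mathcal D}\langle R,d\rangle,\qquad \operatorname{reg}(d)=V^*(R)-\langle R,d\rangle .$$
We write $\operatorname{reg}(\pi)$ for the regret of the occupancy of $\pi$. Let $G^{\pi}(s)\ge0$ be the optimal value from $s$ minus the value of $\pi$ from $s$. After termination, $G^\pi=0$.

The vector $R$ is drawn from a known Gaussian prior. Its mean is arbitrary, and its covariance is any positive semidefinite matrix with diagonal entries at most one. A *test* of pair $i$ returns $R_i$ plus independent $\mathcal N(0,\sigma^2)$ noise. A *$T$-test strategy* makes at most $T$ tests, adaptively and possibly at random, and then outputs a policy $\hat\pi$. Its computation is unrestricted.

For a margin $\lambda\ge0$, the *relevant regret* of $\hat\pi$ under $R$ is
$$\ell_\lambda(\hat\pi)=\max_{\pi,\;1\le h\le H}\Big\{\mathbb E_\pi\big[G^{\hat\pi}(s_h)\big]-\lambda\operatorname{reg}(\pi)\Big\}.\tag{1}$$
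Here $\mathbb E_\pi$ averages over the trajectory of $\pi$, with $R$ fixed. In words, $\hat\pi$ must be able to take over from any policy $\pi$, and it is forgiven $\lambda$ times the regret of $\pi$. States that are unlikely, or costly to reach, need little accuracy. The bounds quoted in the abstract and introduction treat $\lambda$ as a constant.

Taking $\pi$ optimal and $h=1$ shows that $\ell_\lambda(\hat\pi)\ge\operatorname{reg}(\hat\pi)$. Equality holds when $H=1$. As $\lambda\to\infty$, only optimal policies $\pi$ matter. The limit is zero exactly when $\hat\pi$ is optimal from every state that an optimal policy can reach, which is the criterion of RTDP.

We define two benchmarks, with infima over $T$-test strategies:
$$\ell^*_{\lambda,T}=\inf\mathbb E\,\ell_\lambda(\hat\pi),\qquad r^*_T=\inf\mathbb E\operatorname{reg}(\hat\pi).$$

## 4 Our method: FBDP

Focused Batch Dynamic Programming (FBDP), shown in Algorithm 1, takes a batch size $M$, a margin $\lambda$, and an accuracy $\varepsilon\in(0,1)$. Each round assigns a relevance weight to every pair and then selects tests that reduce the weighted uncertainty.

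For a sufficiently large absolute constant $C_0$, set
$$\Lambda=1+\lambda,\qquad \xi=\Big(\frac{\varepsilon}{2n\Lambda}\Big)^{C_0},\qquad L=\ln\frac1\xi,\qquad \beta=\sqrt{2L},$$
$$\Gamma=800H^2\Lambda^2L,\qquad c=\beta/\Gamma,\qquad p=1-1/L,\qquad K=\lceil L^2\Gamma^2\rceil .$$

> **Algorithm 1: FBDP**
>
> 1. Repeat $K$ times:
>    - Compute a shaping $y$ and weights $\hat w$ for the current posterior (Sec. 4.2).
>    - Starting from $B=\emptyset$, add $M$ pairs one at a time, each maximizing the score $\hat F(B)$ (Sec. 4.3). Repetitions are allowed.
>    - Test the pairs of $B$ in parallel and update the posterior.
> 2. Compute a shaping $y$ for the final posterior.
> 3. Return the policy $\bar\pi$ given by backward induction for the rewards $\mu_i-\beta\|v_i(y)\|$ (Sec. 4.1).

### 4.1 Measuring uncertainty up to shaping

Write the current posterior as
$$R_i=\mu_i+\langle\theta,x_i\rangle,\qquad\theta\sim\mathcal N(0,I_n),\qquad\|x_i\|\le1 .$$
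After a batch $B$ is tested, $\theta$ has a covariance $\Sigma_B\preceq I$ that does not depend on the outcomes. We restore the form above by updating $\mu$ and replacing $x_i$ with $\Sigma_B^{1/2}x_i$.

Uncertainty that affects all policies equally is not worth resolving. To remove it, let a *shaping* $y$ assign to each state a vector $y_s\in\mathbb R^n$ with $\|y_s\|\le H$. For $i=(s,a)$, define
$$v_i(y)=x_i+\sum_{s'}P(s'\mid i)\,y_{s'}-y_s,\qquad u_i(y)=\|v_i(y)\|+\xi .$$
Each $u_i$ is convex in $y$ and lies in $[\xi,4H]$. By telescoping, every $d\in\mathcal D$ satisfies
$$\sum_i d_iv_i(y)=\sum_id_ix_i-y_\nu,\qquad y_\nu=\sum_s\nu(s)y_s.\tag{2}$$
For an occupancy started at a state $s$, the same identity holds with $y_s$ in place of $y_\nu$.

### 4.2 Focusing on the relevant states

For a vector $u>0$, let
$$\varphi(R,u)=\max_{d\in\mathcal D}\Big\{c\sum_iu_id_i^{\,p}-\operatorname{reg}(d)\Big\},\qquad\Phi(y)=\mathbb E\,\varphi(R,u(y)),\tag{3}$$
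where the expectation is over the current posterior. The potential $\Phi$ is large when some near-optimal policy passes through uncertain pairs. It is convex in $y$ and lies in $[0,4nH]$.

The objective in (3) is strictly concave. Let $d(R)$ be its maximizer for $u=u(y)$, and define the *relevance weights*
$$w_i=\mathbb E\,d_i(R)^p .$$
The exponent $p<1$ spreads weight over nearly tied routes, so that they are examined in the same round.

The planner computes $y$ and $\hat w$ such that, with probability at least $1-\xi$,
$$\Phi(y)\le\min_{y'}\Phi(y')+\xi^3\quad\text{and}\quad\max_i|\hat w_i-w_i|\le\xi ,\tag{4}$$
with $\hat w\ge0$. This step uses posterior samples and no tests (Sec. 6).

### 4.3 Focusing on informative tests

Fix $y$, and abbreviate $v_i=v_i(y)$ and $u_i=u_i(y)$. Testing a multiset $B$ reduces the variance of $\langle\theta,v_i\rangle$ by
$$e_i(B)^2=v_i^{\mathsf T}(I-\Sigma_B)v_i .$$
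The score of $B$ is
$$F(B)=\sum_iw_i\,\frac{e_i(B)^2}{u_i},$$
and $\hat F$ is the same expression with $\hat w$ in place of $w$. A pair can therefore be selected for what it reveals about relevant pairs, even if it is irrelevant itself.

## 5 Theoretical analysis

### 5.1 Competing with every adaptive strategy

**Theorem 1 (Regret bound for FBDP).** *Consider any instance of Sec. 3 with $\sigma>0$. For every integer $T\ge1$ with $M\ge(1+\sigma^{-2})T$, the policy $\bar\pi$ returned by FBDP satisfies*
$$\mathbb E\operatorname{reg}(\bar\pi)\;\le\;\mathbb E\,\ell_{2\Gamma}(\bar\pi)\;\le\;1600\,H^2\Lambda L\;\ell^*_{\lambda,T}+\varepsilon .$$
*Here $\Lambda=1+\lambda$ and $L=O(\log(2n\Lambda/\varepsilon))$. The planner uses $K=O(H^4\Lambda^4L^4)$ rounds of $M$ tests. Its number of arithmetic operations is polynomial in the input size, $M$, $\Lambda$ and $1/\varepsilon$.*

*If each batch maximizes $\hat F$ exactly, the regret bound holds with $M=T$ for every $\sigma\ge0$, without the bound on running time.*

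**Proof.** We show that the potential falls in proportion to the score of the batch (Claim 1.1). We then show that a batch with a high score exists unless the potential is already comparable to the competitor's loss (Claims 1.2 and 1.3). Greedy selection finds such a batch (Claim 1.4), and a small potential yields a good policy (Claim 1.5). The running time is treated in Sec. 6.

We write $O^*(\xi)$ for a quantity bounded by $C(n\Lambda L)^C\xi$, where $C$ is an absolute constant that does not depend on $C_0$. For $C_0$ large enough, such a quantity is at most $\varepsilon$.

Fix a posterior and a shaping $y$. Until the final step, expectations refer to this posterior. Write $\varphi=\varphi(R,u(y))$ and $D=\sum_iw_iu_i$. We use three elementary facts.

First, (3) gives $\Phi(y)+\mathbb E\operatorname{reg}(d(R))=cD$. Both terms are nonnegative, so
$$\Phi(y)\le cD,\qquad\mathbb E\operatorname{reg}(d(R))\le cD.\tag{5}$$

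Second, since $d_i\le d_i^p$, every $d\in\mathcal D$ satisfies
$$c\sum_id_i\|v_i\|\le\operatorname{reg}(d)+\varphi.\tag{6}$$

Third, let $z_1,\dots,z_n$ be fixed vectors of norm at most $4H$, and put $Z=\sum_i(|\langle\theta,z_i\rangle|-\beta\|z_i\|)_+$. A standard normal $X$ has $\mathbb E(|X|-\beta)_+\le e^{-\beta^2/2}=\xi$. Hence, simultaneously for all $d\in[0,1]^n$,
$$\Big|\sum_id_i\langle\theta,z_i\rangle\Big|\le\beta\sum_id_i\|z_i\|+Z,\qquad\mathbb EZ=O^*(\xi).\tag{7}$$

**Claim 1.1:** *(a) Let $\Phi_+$ be the minimum of the potential after testing a batch $B$. Then $\mathbb E\Phi_+\le\Phi(y)-\frac c{2L}F(B)$.*

*(b) If (4) holds, every shaping $y'$ satisfies $D\le\sum_iw_iu_i(y')+O^*(\xi)$.*

**Proof of Claim 1.1:** We first show that, for every vector $u'>0$,
$$\mathbb E\,\varphi(R,u')\le\Phi(y)+\frac cL\sum_iw_iu_i\big((u_i'/u_i)^L-1\big).\tag{8}$$

Fix $R$ and write $d=d(R)$. Pairs that no policy reaches contribute nothing and can be omitted. For the others $d_i>0$, because $t\mapsto t^p$ has infinite slope at zero. Optimality of $d$ gives, for every $d'\in\mathcal D$,
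$$\langle R,d'-d\rangle+cp\sum_iu_id_i^{\,p-1}(d_i'-d_i)\le0 .$$
The weighted arithmetic-geometric mean inequality, with weights $p$ and $1/L$, gives
$$u_i'(d_i')^p\le p\,u_id_i^{\,p-1}d_i'+\frac1L\,u_id_i^{\,p}\,(u_i'/u_i)^L .$$
Combining the two,
$$\langle R,d'\rangle+c\sum_iu_i'(d_i')^p\le\langle R,d\rangle+c\sum_iu_id_i^{\,p}\Big(p+\frac1L(u_i'/u_i)^L\Big).$$
Maximizing over $d'$, subtracting $V^*(R)$ and averaging proves (8).

For (a), use the shaping $\Sigma_B^{1/2}y_s$ in the new posterior. Its uncertainties are
$$u_i'=\sqrt{\|v_i\|^2-e_i(B)^2}+\xi\;\le\;u_i-\frac{e_i(B)^2}{2u_i}.$$
They do not depend on the outcomes, so $\mathbb E\Phi_+\le\mathbb E\varphi(R,u')$ by the tower property. Now apply (8) with $(u'_i/u_i)^L\le u_i'/u_i$.

For (b), put $\alpha=\xi^2$ and $\rho_i=u_i(y')/u_i-1$. Then $L\alpha|\rho_i|\le4HL\xi\le1$. By convexity, the shaping $(1-\alpha)y+\alpha y'$ has uncertainties at most $u_i(1+\alpha\rho_i)$. Moreover,
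$$(1+\alpha\rho_i)^L-1\le L\alpha\rho_i+(L\alpha\rho_i)^2 .$$
Thus (4) and (8) imply
$$-\xi^3\le c\alpha\sum_iw_i\big(u_i(y')-u_i\big)+cL\alpha^2\cdot\frac{16nH^2}{\xi}.$$
Dividing by $c\alpha$ proves (b). Q.E.D.

Now fix any $T$-test strategy. For the analysis only, run it from its beginning, with fresh noise, on a reward vector $R$ drawn from the current posterior. Let $\mathcal T$ be its transcript, including its internal randomness. Let $B^\circ$ be its random multiset of tests and $\hat\pi$ its output. Put
$$\bar\ell=\mathbb E\,\ell_\lambda(\hat\pi),\qquad\Psi=\mathbb E\sum_iw_i\,e_i(B^\circ).$$
The next claim constructs a policy that is independent of everything the strategy saw, and yet is good for $R$ when $\Psi$ is small.

**Claim 1.2:** *There is a random occupancy $J$, independent of $\mathcal T$ and distributed as $d(R)$, whose regret under $R$ satisfies*
$$\mathbb E\operatorname{reg}(J)\le cD+\beta\Psi+O^*(\xi).$$

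**Proof of Claim 1.2:** Append the $T$ standardized noise variables to $\theta$, and pad the vectors $x_i$ and $y_s$ with zeros. Each test is now an exact linear measurement of $\theta$. Let $\Pi$ be the orthogonal projection onto the span of the measured vectors.

Conditioning on one test at a time shows that $\Pi\theta$ is determined by $\mathcal T$, and that $\theta$ given $\mathcal T$ has law $\mathcal N(\Pi\theta,I-\Pi)$. In particular, $\mathbb E[\Pi\theta]=0$ and $\|\Pi v_i\|=e_i(B^\circ)$.

Take an independent standard Gaussian vector $\theta''$ and set
$$\theta'=(I-\Pi)\theta+\Pi\theta'' .$$
Given $\mathcal T$, this vector is standard Gaussian. It is therefore independent of $\mathcal T$. Let $R_i'=\mu_i+\langle\theta',x_i\rangle$, let $J=d(R')$, and let $x_J=\sum_iJ_ix_i$.

Since $R'$ and $R$ have the same law and $\theta'-\theta=\Pi\theta'-\Pi\theta$,
$$\mathbb E\operatorname{reg}(J)=\mathbb E\big[V^*(R')-\langle R',J\rangle\big]+\mathbb E\langle\Pi\theta',x_J\rangle-\mathbb E\langle\Pi\theta,x_J\rangle .$$
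The first term is at most $cD$ by (5). The last term vanishes because $\Pi\theta$ is centered and independent of $J$.

By (2) and $\mathbb E\langle\theta',\Pi y_\nu\rangle=0$, the middle term equals $\mathbb E\sum_iJ_i\langle\theta',\Pi v_i\rangle$. Conditionally on $\mathcal T$, apply (7) to $\theta'$ with $z_i=\Pi v_i$. Since $\mathbb E[J_i\mid\mathcal T]=\mathbb E\,d_i(R)\le w_i$, the middle term is at most $\beta\Psi+O^*(\xi)$. Q.E.D.

**Claim 1.3:** *If (4) holds, then*
$$D\le\frac{\Gamma^2}4\,\mathbb EF(B^\circ)+\frac{\bar\ell}{c\Lambda}+O^*(\xi).$$

**Proof of Claim 1.3:** Let $\tilde R_i=\langle\tilde\theta,x_i\rangle$, where $\tilde\theta$ is standard Gaussian and independent of everything so far. Put $\tau=\sqrt{2/\Gamma}$. We bound
$$\Delta=\mathbb E\,V^*(R+\tau\tilde R)-\mathbb E\,V^*(R)$$
from above and from below.

*Upper bound.* The vector $R+\tau\tilde R$ has the same law as $R+\kappa(R-\mu)$, where
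$$\kappa=\sqrt{1+\tau^2}-1\le\tau^2/2=c/\beta .$$
By (2), (7) with $z_i=v_i$, and (6),
$$\begin{aligned}
V^*(R+\kappa(R-\mu))-V^*(R)&\le\max_{d\in\mathcal D}\Big\{c\sum_id_i\|v_i\|-\operatorname{reg}(d)\Big\}+\kappa Z+\kappa\langle\theta,y_\nu\rangle\\
&\le\varphi+\kappa Z+\kappa\langle\theta,y_\nu\rangle .
\end{aligned}$$
Taking expectations and using (5),
$$\Delta\le cD+O^*(\xi).\tag{9}$$

*Lower bound.* Let $\hat y_s$ be the expected sum of the vectors $x_i$ along a trajectory of $\hat\pi$ started at $s$. This is a shaping. Put $\hat v_i=v_i(\hat y)$.

The *advantage* of $i=(s,a)$ is the value of taking $a$ at $s$ and then following $\hat\pi$, minus the value of $\hat\pi$ at $s$. Let $A_i$ be the advantage under $R$. The advantage under $\tilde R$ is $\langle\tilde\theta,\hat v_i\rangle$.

Let $\pi_J$ be a policy with occupancy $J$. For $1\le h\le H+1$, let $W_h$ be the value under $R$ of following $\pi_J$ before layer $h$ and $\hat\pi$ from then on. Writing $I_h$ for the pairs of layer $h$, we have
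$$W_{h+1}-W_h=\sum_{i\in I_h}J_iA_i .$$
Switching from $\pi_J$ to an optimal policy at layer $h$ has regret at most $\operatorname{reg}(J)$. Switching to $\hat\pi$ instead loses a further $\mathbb E_{\pi_J}G^{\hat\pi}(s_h)$, which is zero for $h=H+1$. By (1),
$$V^*(R)-W_h\le\Lambda\operatorname{reg}(J)+\ell_\lambda(\hat\pi).\tag{10}$$
This is the only step that uses the competitor's relevant regret.

Fix $h\le H$ and consider the following policy. It follows $\pi_J$ before layer $h$. At layer $h$ it draws a pair $i$ from $\pi_J$ and accepts it if $\langle\tilde\theta,\hat v_i\rangle>0$, tossing a fair coin if $\hat v_i=0$. If it rejects, it uses $\hat\pi$ at that step. In later layers it follows $\hat\pi$.

Over the draw of $\tilde\theta$, each pair is accepted with probability $1/2$, and $\mathbb E\langle\tilde\theta,\hat v_i\rangle_+=\|\hat v_i\|/\sqrt{2\pi}$. So the value of this policy under $R+\tau\tilde R$, averaged over $\tilde\theta$, is
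$$\frac{W_h+W_{h+1}}2+\frac\tau{\sqrt{2\pi}}\sum_{i\in I_h}J_i\|\hat v_i\| .$$
The optimal value is at least as large. Using (10) and summing over $h$ gives
$$\frac{\tau}{\sqrt{2\pi}}\;\mathbb E\sum_iJ_i\|\hat v_i\|\le H\big(\Delta+\Lambda\,\mathbb E\operatorname{reg}(J)+\bar\ell\,\big).\tag{11}$$

*Combining the bounds.* For $t\in[0,1]$ we have $t^p\le e\,t+e\,\xi$, by considering $t\ge\xi$ and $t<\xi$ separately. Hence $w_i\le e\,\mathbb EJ_i+e\,\xi$. Apply Claim 1.1(b) to $\hat y$. Since $J$ is independent of $\hat y$,
$$D\le\sum_iw_i\,\mathbb E\,u_i(\hat y)+O^*(\xi)\le e\;\mathbb E\sum_iJ_i\|\hat v_i\|+O^*(\xi).$$
Substitute (11), (9) and Claim 1.2, and use $e\sqrt{2\pi}<7$:
$$D\le\frac{7H}\tau\big(2\Lambda cD+\Lambda\beta\Psi+\bar\ell\,\big)+O^*(\xi).$$
Our parameters give $28H\Lambda c/\tau=14H\Lambda\beta\tau=14\sqrt2/20<1$. Thus $7H/\tau\le1/(4\Lambda c)$, and
$$D\le\frac\Gamma2\Psi+\frac{\bar\ell}{2c\Lambda}+O^*(\xi).$$
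By Cauchy–Schwarz, $\Psi^2\le D\cdot\mathbb EF(B^\circ)$. Hence $\frac\Gamma2\Psi\le\frac D2+\frac{\Gamma^2}8\mathbb EF(B^\circ)$, and the claim follows. Q.E.D.

**Claim 1.4:** *If (4) holds, the batch $B$ selected by FBDP satisfies*
$$F(B)\ge\tfrac12\max_{|B'|\le T}F(B')-O^*(\xi).$$

**Proof of Claim 1.4:** By (4), $|F-\hat F|=O^*(\xi)$ for every batch, so it suffices to consider $\hat F$. The claim is then immediate for exact maximization.

For greedy selection, write $\hat F(B)=\operatorname{tr}(U(I-\Sigma_B))$ with $U=\sum_i(\hat w_i/u_i)v_iv_i^{\mathsf T}\succeq0$. Let $B$ be a partial batch and $\Sigma=\Sigma_B$. Let $X$ have columns $x_j$ for $j\in B'$. With $\uplus$ denoting multiset union,
$$\Sigma-\Sigma_{B\uplus B'}=\Sigma X(X^{\mathsf T}\Sigma X+\sigma^2I)^{-1}X^{\mathsf T}\Sigma\;\preceq\;\sigma^{-2}\,\Sigma XX^{\mathsf T}\Sigma .$$
Adding the single pair $j$ to $B$ gains
$$g_j=\frac{x_j^{\mathsf T}\Sigma U\Sigma x_j}{x_j^{\mathsf T}\Sigma x_j+\sigma^2}\ge\frac{x_j^{\mathsf T}\Sigma U\Sigma x_j}{1+\sigma^2}.$$
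Therefore
$$\hat F(B')-\hat F(B)\le\hat F(B\uplus B')-\hat F(B)\le(1+\sigma^{-2})\sum_{j\in B'}g_j\le M\max_jg_j .$$
Each greedy step closes at least a $1/M$ fraction of the remaining difference. After $M$ steps, $\hat F(B)\ge(1-1/e)\hat F(B')$. Q.E.D.

**Claim 1.5:** *For any shaping $y$, the policy $\bar\pi$ in step 3 of Algorithm 1 satisfies*
$$\mathbb E\,\ell_{2\Gamma}(\bar\pi)\le2\Gamma\,\Phi(y)+O^*(\xi).$$

**Proof of Claim 1.5:** Let $\pi^*$ be optimal for $R$ from every state. Fix $s$, and let $d^*$ and $\bar d$ be the occupancies of $\pi^*$ and $\bar\pi$ started at $s$. By (2) and (7),
$$G^{\bar\pi}(s)\le\langle\mu,d^*-\bar d\rangle+\beta\sum_i(d_i^*+\bar d_i)\|v_i\|+2Z\le2\beta\sum_id_i^*\|v_i\|+2Z .$$
The second inequality holds because $\bar\pi$ is optimal from $s$ for the rewards $\mu_i-\beta\|v_i\|$.

Given $\pi$ and $h$, let $d$ be the occupancy of following $\pi$ before layer $h$ and $\pi^*$ from then on. Then $\operatorname{reg}(d)\le\operatorname{reg}(\pi)$. Averaging the last display over $s_h$ and using (6),
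$$\mathbb E_\pi G^{\bar\pi}(s_h)\le2\beta\sum_id_i\|v_i\|+2Z\le2\Gamma\big(\operatorname{reg}(\pi)+\varphi\big)+2Z .$$
Thus $\ell_{2\Gamma}(\bar\pi)\le2\Gamma\varphi+2Z$. Q.E.D.

We now combine the claims. Fix a $T$-test strategy whose expected relevant regret under the prior is $\ell$. Let $\Phi_k$ be the minimum potential after $k$ rounds, and let $\bar\ell_k$ be the value of $\bar\ell$ for that posterior. The tower property gives $\mathbb E\bar\ell_k=\ell$.

When (4) holds, Claims 1.3 and 1.4 and inequality (5) show that the selected batch satisfies
$$\frac c{2L}F(B)\ge\frac{cD-\bar\ell_k/\Lambda}{L\Gamma^2}-O^*(\xi)\ge\frac{\Phi_k-\bar\ell_k/\Lambda}{L\Gamma^2}-O^*(\xi).$$
Condition (4) fails with probability at most $\xi$, and the potential never exceeds $4nH$. Claim 1.1(a) therefore yields
$$\mathbb E\Phi_{k+1}-\frac\ell\Lambda\le\Big(1-\frac1{L\Gamma^2}\Big)\Big(\mathbb E\Phi_k-\frac\ell\Lambda\Big)+O^*(\xi).$$
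After $K$ rounds the contraction factor is at most $e^{-L}=\xi$, so $\mathbb E\Phi_K\le\ell/\Lambda+O^*(\xi)$.

By (4), the same bound holds for the expected potential of the final shaping. Claim 1.5 gives
$$\mathbb E\,\ell_{2\Gamma}(\bar\pi)\le\frac{2\Gamma}\Lambda\,\ell+O^*(\xi)\le1600H^2\Lambda L\,\ell+\varepsilon .$$
Taking the infimum over strategies proves the theorem. ∎

When the dynamics make all policies visit similar states, Theorem 1 also applies to the ordinary benchmark.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that $\Pr_\pi(s_h=s)\le C_P\Pr_{\pi'}(s_h=s)$ for all $\pi,\pi',h,s$. Then FBDP with $\lambda=0$ satisfies*
$$\mathbb E\operatorname{reg}(\bar\pi)\le1600\,C_PH^2L\,r_T^*+\varepsilon .$$

**Proof.** For all $\hat\pi$, $\pi$ and $h$,
$$\mathbb E_\pi G^{\hat\pi}(s_h)\le C_P\,\mathbb E_{\hat\pi}G^{\hat\pi}(s_h)\le C_P\operatorname{reg}(\hat\pi).$$
Hence $\ell^*_{0,T}\le C_P\,r_T^*$. ∎

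**Remark.** The sequential selection rule of [1, 9] has no such guarantee, even for $H=1$. It tests the action that minimizes $(h_u-\text{mean})/(\text{standard deviation})$, where $h_u$ is a supplied upper bound. The following example is in the spirit of the revealing actions of [20].

Take $\sigma=1$, any $h_u\in[0,1/4]$, and three actions with rewards $\delta X$, $-\delta X$ and $X-1/\delta$, where $X$ is standard normal and $\delta$ is small. During $\delta^{-2}$ tests of the first two actions, the posterior variance of $X$ stays at least $1/2$. With overwhelming probability, its posterior mean stays below $1/(2\delta)$. One of these two actions then has index at most $\sqrt2/(4\delta)$, while the third has index at least $1/(2\delta)$. The third action is never tested, and the regret is $\Omega(\delta)$. Testing the third action only $1/\delta$ times gives regret $O(\delta^2)$.

### 5.2 Ordinary regret cannot serve as the benchmark

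Without the overlap assumption of Corollary 1, a competitor can ignore near-optimal routes that are expensive to learn. Matching that choice is computationally hard. In this subsection, planners are randomized Turing machines that read test outcomes to polynomially many bits.

**Theorem 2 (Hardness).** *Fix $\delta\in(0,1)$, let $g(n)=2^{(\log n)^{1-\delta}}$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. Consider the instances with $H=2$, $\sigma=1$, and independent rewards that are each either zero or standard normal. No planner running in time $\mathrm{poly}(n,T)$ can, for every such instance and every $T$, make at most $g(n)T$ tests and achieve*
$$\mathbb E\operatorname{reg}(\hat\pi)\le g(n)\,r_T^*+\tfrac1{100}.$$

**Proof.** We reduce from Min-Rep [21]. An instance is a bipartite graph whose $N$ vertices are partitioned into $m$ groups, each lying within one side. A *superedge* is a pair of groups joined by an edge. A vertex set *covers* a superedge if it contains both ends of one of its edges, and it is a *cover* if it covers all superedges.

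We use the following result [22, Theorem 3.4 with $k=3$]. Under our complexity assumption, for every constant $\eta\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes instances with a cover of size at most $m$ from instances whose covers all have size at least $2^{(\log N)^{1-\eta}/3}\,m$.

Given a nonempty set $\mathcal E$ of superedges, construct the following problem.

- The initial state is a uniformly random superedge of $\mathcal E$. Its actions are its edges, each with reward zero.
- The edge $\{a,b\}$ leads to a uniformly random state in $\{a,b\}\times\{1,\dots,N\}$.
- At state $(a,j)$ there are two actions, with rewards $0$ and $X_{a,j}$. The variables $X_{a,j}$ are independent standard normals.

There are $n\le3N^2$ pairs. Put $g=g(3N^2)$, $q=\lceil200g\rceil$, $T=mNq$, and $c_0=\mathbb EX_+=1/\sqrt{2\pi}$.

**Claim 2.1:** *If there is a cover of size at most $m$ and $N$ is large, then $r_T^*\le2/q$.*

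**Proof of Claim 2.1:** The optimal value is at most $\max_a\frac1N\sum_j(X_{a,j})_+$. Each of these $N$ averages has mean $c_0$ and is an $N^{-1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives
$$\mathbb EV^*(R)\le c_0+\sqrt{2\ln N/N}\le c_0+1/q ,$$
where the last step uses $q=N^{o(1)}$.

Now test $X_{a,j}$ exactly $q$ times for every $j$ and every $a$ in the cover. At each superedge, choose a fixed edge inside the cover. At $(a,j)$, take $X_{a,j}$ if its posterior mean is positive. This strategy earns $c_0\sqrt{q/(q+1)}\ge c_0-1/q$ in expectation. Q.E.D.

Call a vertex $a$ *heavy* if a run of the planner tests at least half of the variables $X_{a,1},\dots,X_{a,N}$.

**Claim 2.2:** *Let $f$ be the fraction of $\mathcal E$ that the heavy vertices do not cover. Then $\mathbb E\operatorname{reg}(\hat\pi)\ge(c_0/4)\,\mathbb Ef$.*

**Proof of Claim 2.2:** The regret is at least $\mathbb E_{\hat\pi}G^{\hat\pi}(s_2)$. At an uncovered superedge, every edge has an end that is not heavy. So every action leads to a state with an untested variable with probability at least $1/4$. Given the transcript, that variable is still standard normal, and either choice there loses $c_0$ in expectation. Q.E.D.

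Suppose that the planner exists and that there is a cover of size at most $m$. By Claim 2.1, its expected regret is at most $1/50$. By Claim 2.2, $\mathbb Ef\le1/4$. Each run has at most $2gT/N=2gqm$ heavy vertices.

Simulate the planner on all superedges, then on those still uncovered, and so on, for at most $\lceil\log_2N\rceil+1$ runs with fresh rewards. There are at most $N^2$ superedges, so the expected number left is at most $1/4$. With probability at least $3/4$, the heavy vertices of these runs form a cover of size $O(g^2\log N)\,m$.

For $\eta=\delta/2$ and large $N$, this size is below $2^{(\log N)^{1-\eta}/3}m$. Accepting exactly when such a cover is found distinguishes the two cases in randomized polynomial time, which is a contradiction. ∎

In this construction every first action is nearly optimal, so relevant regret obliges the competitor to learn all the routes. Ordinary regret lets it select a small cover, and that selection is the hard part.

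## 6 Implementation

It remains to achieve (4) in polynomial time. We count arithmetic operations and Gaussian draws at unit cost. Recall that $1/\xi$ is polynomial in $n\Lambda/\varepsilon$.

For fixed $R$ and $y$, the objective in (3) is strongly concave with modulus at least $c\,\xi\,p(1-p)$. The polytope $\mathcal D$ is described by nonnegativity and the flow equations. The ellipsoid method therefore computes $d(R)$ to any inverse-polynomial accuracy in polynomial time. The same holds for $d_i(R)^p$, since $|a^p-b^p|\le|a-b|^p$.

The convex function $y\mapsto\varphi(R,u(y))$ has the subgradient $c\sum_id_i(R)^p\,\partial u_i(y)$, whose norm is at most $2n$. The shapings form a product of balls with diameter at most $2H\sqrt n$. Projected stochastic subgradient descent [23], using $\mathrm{poly}(n,1/\xi)$ posterior samples, returns a shaping with expected excess potential at most $\xi^4/2$. By Markov's inequality, the first part of (4) fails with probability at most $\xi/2$.

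Averaging $d_i(R)^p$ over $\mathrm{poly}(n,1/\xi)$ fresh samples gives the second part with the same failure probability, by Hoeffding's inequality. Greedy selection and posterior updates are polynomial-time linear algebra, and step 3 is one pass of dynamic programming. This proves the running-time statement of Theorem 1.

We have not optimized the constants or exponents, and we make no claim about practical speed.

## 7 Conclusion

For finite planning problems with known transitions, a Gaussian reward prior of bounded variance, and fixed positive test noise, an efficient planner can focus nearly as well as any strategy that must solve the relevant states. The losses are polynomial in the horizon and the margin, and polylogarithmic in the number of state-action pairs and the inverse accuracy. Under a standard complexity assumption, the corresponding statement for ordinary regret is false.

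Our results do not cover uncertain transitions or the error of discretizing a continuous domain, both of which arise in [1]. We also do not know whether the polynomial dependence on the margin $\lambda$ is necessary.

## References

[1] Z. Wang, S. Jegelka, L. P. Kaelbling, T. Lozano-Pérez. Focused model-learning and planning for non-Gaussian continuous state-action systems. arXiv:1607.07762, 2016.

[2] A. Barto, S. Bradtke, S. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 1995.

[3] D. Lindner, M. Turchetta, S. Tschiatschek, K. Ciosek, A. Krause. Information directed reward learning for reinforcement learning. *NeurIPS*, 2021.

[4] A. Al Marjani, A. Proutiere. Adaptive sampling for best policy identification in Markov decision processes. *ICML*, 2021.

[5] A. Wagenmaker, K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. *NeurIPS*, 2022.

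[6] R. Dechter, J. Pearl. Generalized best-first search strategies and the optimality of A*. *Journal of the ACM*, 1985.

[7] N. Hay, S. Russell, D. Tolpin, S. E. Shimony. Selecting computations: theory and applications. *UAI*, 2012.

[8] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

[9] Z. Wang, B. Zhou, S. Jegelka. Optimization as estimation with Gaussian processes in bandit settings. *AISTATS*, 2016.

[10] E. Nava, M. Mutný, A. Krause. Diversified sampling for batched Bayesian optimization with determinantal point processes. *AISTATS*, 2022.

[11] S. Takeno, S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

[12] D. Golovin, A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR*, 2011. arXiv:1003.3967.

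[13] S. Guha, K. Munagala. Approximation algorithms for budgeted learning problems. *STOC*, 2007.

[14] D. Kharkovskii, C. K. Ling, K. H. Low. Nonmyopic Gaussian process optimization with macro-actions. *AISTATS*, 2020.

[15] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. *ICML*, 1999.

[16] T. Jin, H. Luo. Simultaneously learning stochastic and adversarial episodic MDPs with known transition. *NeurIPS*, 2020.

[17] Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.

[18] A. Bian, J. Buhmann, A. Krause, S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.

[19] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[20] D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.

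[21] G. Kortsarz. On the hardness of approximating spanners. *Algorithmica*, 2001.

[22] M. Dinitz, G. Kortsarz, R. Raz. Label Cover instances with large girth and the hardness of approximating basic $k$-spanner. *ICALP*, 2012. Theorem numbering follows arXiv:1203.0224.

[23] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.
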